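\documentclass[final]{siamart190516}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs,mathtools}

\newsiamremark{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\T}{\mathscr{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\enorm}[1]{|\!|\!|#1|\!|\!|}

\title{A penalized DPG method for linear quadratic optimal control: quasi-optimality uniform in the regularization parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a DPG discretization of linear quadratic optimal control problems with convex control constraints, in which the squared DPG error estimator of the state equation is added to the cost functional. Assuming that the state equation is well posed and that a Fortin operator exists, we prove a C\'ea estimate whose constant is independent of the regularization parameter $\alpha$. The value $\alpha=0$ is allowed for bounded control sets. The estimate covers the observed state, the state residual, the adjoint state, and the control with weight $\sqrt\alpha$. It contains no negative power of $\alpha$. If the test space is made to contain a subspace that satisfies a further inf--sup condition, then the estimate is also free of the Lagrange multiplier of the adjoint equation. We verify this condition for the Poisson problem and for the Stokes problem in pseudostress form. Two counterexamples show that the unmodified DPG method has neither property.
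\end{abstract}

\begin{keywords}
optimal control, discontinuous Petrov--Galerkin method, quasi-optimality, regularization parameter, error estimates.
\end{keywords}

\begin{AMS}
49J20, 49M25, 65N15, 65N30.
\end{AMS}

\section{Introduction}\label{sec:intro}

Error estimates for control-constrained optimization problems usually rest on the strong convexity provided by a control cost $\frac\alpha2\|u\|^2$; see \cite{HPUU,Troeltzsch} for an overview. The parameter $\alpha$ is often small, and it vanishes in problems with bang-bang or singular controls. It is therefore natural to ask for a discretization whose error is bounded by best approximation errors on every mesh, with no loss as $\alpha\to0$.

The discontinuous Petrov--Galerkin (DPG) method \cite{DG2,DGPoisson,CDG16} minimizes the residual in the dual of a broken test space. It is stable whenever a Fortin operator exists \cite{GQ}, and it has a built-in error estimator \cite{CDG14}. F\"uhrer and Fuica \cite{FF} applied it to abstract linear quadratic control problems. Let $\bar u\in U$, $\bar y\in Y$, and $\bar p\in V$ be the optimal control, state, and adjoint state. For the variational discretization of \cite{Hinze} and $0<\alpha\le1$, their a priori estimate \cite[Theorem 4.5]{FF} gives
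\begin{multline}\label{eq:old}
\alpha\big(\|\bar u-\bar u_h\|_U+\|\bar y-\bar y_h\|_Y+\|\bar p-\bar p_h\|_V\big)\\
\lesssim \dist(\bar y,Y_h)+\dist(\bar p,V_h)+\dist(\bar\lambda,Y_h).
\end{multline}
This bound degenerates as $\alpha\to0$. It also contains an auxiliary Lagrange multiplier $\bar\lambda$, which can be singular even if the optimal solution is smooth \cite{DGK,Keith}.

Two works on other discretizations are close to ours. For Petrov--Galerkin methods, Gaspoz, Kreuzer, Veeser, and Wollner \cite[Theorem 3.2]{GKVW} prove quasi-optimality in the norm $\|y\|_Y+\alpha^{-1/2}\|p\|_V$ with a constant of order $\alpha^{-1/2}$, and they extend the analysis to control constraints. They obtain uniform constants under compactness assumptions on meshes that are fine relative to $\alpha$, and, in another $\alpha$-dependent norm, for a class of coercive problems without constraints. For a least-squares method, F\"uhrer and Karkulik \cite[Theorem 7]{FK} obtain a uniform constant in a norm that weights the adjoint residual by $\alpha^{-1/2}$. In all these results, the approximation error of $\bar p$ is multiplied by a negative power of $\alpha$. For $\alpha=0$, bounds that are linear in this error are usually derived from a condition on the level sets of the adjoint state; see \cite{DH}.

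We show that both defects of \eqref{eq:old} can be removed by changing the scheme in two places. First, we add the squared estimator of \cite{CDG14} to the discrete cost functional. Under the hypotheses of \cite[Theorem 4.5]{FF}, the resulting method satisfies a C\'ea estimate that is uniform in $\alpha\ge0$, in the convex set of admissible controls, and in the data (Theorem \ref{thm:cea}). The admissible set has to be bounded if $\alpha=0$. For the variational discretization and $0\le\alpha\le1$, the estimate implies
\begin{multline}\label{eq:new}
\sqrt\alpha\big(\|\bar u-\bar u_h\|_U+\|\bar y-\bar y_h\|_Y\big)+\|O(\bar y-\bar y_h)\|_{\cY}+\|\bar p-\bar p_h\|_V\\
\lesssim \dist(\bar y,Y_h)+\dist(\bar p,Q_h),
\end{multline}
where $O$ is the observation operator and $Q_h$ is the discrete test space. The weight $\sqrt\alpha$ of the control error cannot be improved in this generality. The estimator includes a data oscillation term. This term vanishes for the discrete controls in the examples of \cite{FF}. In general it is a dual norm, which may be replaced by a computable upper bound that then appears in the estimate.

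Second, we allow $Q_h$ to contain a prescribed subspace $P_h$ that satisfies an inf--sup condition. For $P_h=\{0\}$ we recover the optimal test space, and the right-hand side of \eqref{eq:new} is bounded by a multiple of that of \eqref{eq:old}. For the Poisson problem and the pseudostress form of the Stokes problem, $P_h$ can be built from Lagrange and Raviart--Thomas elements without raising the trial degree. The multiplier $\bar\lambda$ then drops out, on any Lipschitz polytope and for any polynomial degree. Our basic inequality (Theorem \ref{thm:basic}) also applies to the scheme of \cite{FF}. For the box-constrained Poisson problem on convex domains and fixed $\alpha>0$, it shows that the control and the state converge with first order without the piecewise $H^1$ regularity of the desired state assumed there.

Several ingredients are known. Penalizing the state equation in the cost functional is classical \cite{Lions}, \cite[Chapter 11]{BG}; here the discrete state equation is kept as a constraint and the penalty parameter stays fixed. Constraints were added to DPG methods in \cite{EDC} to obtain local conservation. The way in which control constraints enter our error measure goes back to Falk \cite{Falk} and is also used in \cite{FK}. We are not aware of an earlier estimate of the form \eqref{eq:new}.

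The paper is organized as follows. Section \ref{sec:prelim} collects notation. In section \ref{sec:ocp} we state the control problem and define the error measure. The discrete scheme and the main results are in section \ref{sec:discrete}. Section \ref{sec:examples} treats the Poisson and Stokes problems. In section \ref{sec:counter} we prove, by explicit examples, that the scheme of \cite{FF} has both defects. No numerical experiments are reported.

\section{Preliminaries}\label{sec:prelim}

We mostly adopt the notation of \cite{FF}.

\subsection{Notation for spaces}

All Hilbert spaces are real. Duality pairings are written $\langle\cdot,\cdot\rangle$, and $A^*$ is the dual of an operator $A$. For a subspace $X_h$ of $X$ we put $\dist(x,X_h):=\inf_{x_h\in X_h}\|x-x_h\|_X$. On a domain $\Omega$, the symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$, and $\|\cdot\|_j$ is the norm of $H^j(\Omega)$. The constants hidden in $\lesssim$ never depend on the parameters $\alpha$ and $\gamma$, the admissible set, the desired state, or the mesh size.

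\subsection{Broken Sobolev spaces}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope with a conforming, shape-regular simplicial mesh $\T$. We write $h_\T$ for the piecewise constant function of element diameters and $h$ for its maximum. The broken spaces $H^1(\T)$ and $H(\Div,\T)$ have the product norms, and derivatives of their elements are taken elementwise. For $z\in H_0^1(\Omega)$ and $\boldsymbol\tau\in H(\Div,\Omega)$, define
\[
\langle \mathrm{tr}^{\mathrm{grad}}z,\mathbf v\rangle:=(z,\Div\mathbf v)+(\nabla z,\mathbf v),\qquad
\langle \mathrm{tr}^{\mathrm{div}}\boldsymbol\tau,\mathsf v\rangle:=(\boldsymbol\tau,\nabla\mathsf v)+(\Div\boldsymbol\tau,\mathsf v)
\]
for $\mathbf v\in H(\Div,\T)$ and $\mathsf v\in H^1(\T)$. The ranges of these operators are $H_0^{1/2}(\partial\T)$ and $H^{-1/2}(\partial\T)$. They carry the minimal extension norms, which equal the dual norms of $H(\Div,\T)$ and $H^1(\T)$, respectively \cite[Section 2]{CDG16}.

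\subsection{Approximation spaces}

Let $\cP^k(\T)$ consist of the piecewise polynomials of degree at most $k$, and let $\pi_k$ be the $L^2$ projection onto it. We set $\cP^{k+1}_{\mathrm{grad}}(\T):=\cP^{k+1}(\T)\cap H_0^1(\Omega)$. The Raviart--Thomas space of order $k$ is $\cP^k_{\mathrm{div}}(\T)\subset H(\Div,\Omega)$. The traces of these two spaces are denoted by $\cP^{k+1}_{c,0}(\partial\T)$ and $\cP^k(\partial\T)$.

\section{The optimal control problem}\label{sec:ocp}

This section contains the abstract setting and the identity on which the error analysis is based.

\subsection{Problem formulation}

Let $U$, $Y$, $V$, and $\cY$ be Hilbert spaces, and let $O:Y\to\cY$ and $D:U\to V'$ be bounded linear operators. Let $b$ be a bounded bilinear form on $Y\times V$, with operator $B:Y\to V'$. We assume that
\begin{equation}\label{eq:infsup}
B\text{ is onto}\qquad\text{and}\qquad C_b\|w\|_Y\le\|Bw\|_{V'}\quad\forall w\in Y,
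\end{equation}
with $C_b>0$, and we put $S:=B^{-1}D$. Let $y_d\in\cY$ and $\alpha\ge0$. The set $U_{ad}\subseteq U$ is nonempty, closed, and convex, and it is bounded if $\alpha=0$. The problem is to minimize
\begin{equation}\label{eq:ocp}
J(y,u):=\tfrac12\|Oy-y_d\|_{\cY}^2+\tfrac\alpha2\|u\|_U^2\quad\text{subject to}\quad By=Du,\ u\in U_{ad}.
\end{equation}
A solution $(\bar y,\bar u)$ exists by the direct method, and it is unique if $\alpha>0$ \cite[Section 2.5]{Troeltzsch}. For $\alpha=0$ we fix an arbitrary solution.

\subsection{Optimality conditions}

For $g\in\cY$, let $z_g\in V$ solve
\[
b(w,z_g)=(g,Ow)_{\cY}\quad\forall w\in Y.
\]
The adjoint state is $\bar p:=z_g$ with $g=O\bar y-y_d$. Define $D^\star:V\to U$ by $(D^\star v,u)_U=\langle Du,v\rangle$. An admissible pair is optimal if and only if
\begin{equation}\label{eq:vi}
(D^\star\bar p+\alpha\bar u,u-\bar u)_U\ge0\quad\forall u\in U_{ad};
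\end{equation}
see \cite[Lemma 2.21]{Troeltzsch}. The multiplier in \eqref{eq:old} is the element $\bar\lambda\in Y$ with $b(\bar\lambda,v)=(\bar p,v)_V$ for all $v\in V$.

\subsection{The error measure}

For $(w,u,q)\in Y\times U_{ad}\times V$, set
\begin{align*}
\delta(u)^2&:=\alpha\|\bar u-u\|_U^2+2(D^\star\bar p+\alpha\bar u,u-\bar u)_U,\\
\cE(w,u,q)^2&:=\|O(\bar y-w)\|_{\cY}^2+\delta(u)^2+\|Du-Bw\|_{V'}^2+\|\bar p-q\|_V^2 .
\end{align*}
By \eqref{eq:vi} we have $\delta(u)\ge\sqrt\alpha\|\bar u-u\|_U$, with equality if there are no constraints.

\begin{lemma}[expansion of the cost]\label{lem:expansion}
For all $(w,u)\in Y\times U_{ad}$,
\[
2J(w,u)-2J(\bar y,\bar u)=\|O(\bar y-w)\|_{\cY}^2+\delta(u)^2-2\langle Du-Bw,\bar p\rangle .
\]
\end{lemma}
\begin{proof}
The left-hand side equals
\[
\|O(w-\bar y)\|_{\cY}^2+\alpha\|u-\bar u\|_U^2+2(O\bar y-y_d,O(w-\bar y))_{\cY}+2\alpha(\bar u,u-\bar u)_U .
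\]
The adjoint equation and $B\bar y=D\bar u$ give
\[
(O\bar y-y_d,O(w-\bar y))_{\cY}=\langle Bw-D\bar u,\bar p\rangle=(D^\star\bar p,u-\bar u)_U-\langle Du-Bw,\bar p\rangle,
\]
and the claim follows.
\end{proof}

\section{Discrete approximation}\label{sec:discrete}

Let $Y_h\subseteq Y$ and $V_h\subseteq V$ be finite dimensional subspaces. Let $U_h\subseteq U$ be a closed subspace such that $U_{ad,h}:=U_h\cap U_{ad}$ is nonempty. The choice $U_h=U$ is the variational discretization. As in \cite{FF}, we assume that there is a Fortin operator, that is, a linear map $\Pi:V\to V_h$ with
\begin{equation}\label{eq:fortin}
\|\Pi v\|_V\le C_\Pi\|v\|_V,\qquad b(w_h,v-\Pi v)=0\qquad\forall v\in V,\ w_h\in Y_h .
\end{equation}
The trial-to-test operator $\Theta_h:Y\to V_h$ is given by $(\Theta_hw,v_h)_V=b(w,v_h)$ for all $v_h\in V_h$.

We also fix a subspace $P_h\subseteq V_h$ such that, for some $C_P>0$,
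\begin{equation}\label{eq:P}
C_P\|q\|_V\le\sup_{0\ne w_h\in Y_h}\frac{b(w_h,q)}{\|w_h\|_Y}\quad\forall q\in P_h .
\end{equation}
The choice $P_h=\{0\}$ is always possible. Our test space is
\[
Q_h:=P_h+\Theta_hN_h,\qquad N_h:=\{w_h\in Y_h: b(w_h,q)=0\ \ \forall q\in P_h\}.
\]
For $P_h=\{0\}$ it is the optimal test space $\Theta_hY_h$.

In this section, hidden constants depend only on $C_b$, $C_\Pi$, $C_P$, the constant $C_{\osc}$ introduced below, and the norms of $B$, $O$, and $D$.

\begin{lemma}[properties of the test space]\label{lem:Q}
Assume \eqref{eq:infsup}, \eqref{eq:fortin}, and \eqref{eq:P}. Then $\dim Q_h=\dim Y_h$ and
\begin{equation}\label{eq:dinfsup}
\|v\|_V\lesssim\|B^*v\|_{Y_h'}\quad\forall v\in Q_h,\qquad
\|w_h\|_Y\lesssim\|Bw_h\|_{Q_h'}\quad\forall w_h\in Y_h .
\end{equation}
Moreover, $\dist(\bar p,Q_h)\le\dist(\bar p,P_h)$. If $P_h=\{0\}$, then
\begin{equation}\label{eq:lambda}
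\dist(\bar p,Q_h)\le\dist(\bar p,V_h)+\|B\|\dist(\bar\lambda,Y_h).
\end{equation}
\end{lemma}
\begin{proof}
Put $\beta:=C_b/C_\Pi$. By \eqref{eq:infsup} and \eqref{eq:fortin}, we have $\|\Theta_hw_h\|_V\ge\beta\|w_h\|_Y$ on $Y_h$. By \eqref{eq:P}, the map $w_h\mapsto b(w_h,\cdot)$ from $Y_h$ to $P_h'$ is onto, so $\dim N_h=\dim Y_h-\dim P_h$. The spaces $P_h$ and $\Theta_hN_h$ are orthogonal, because $(\Theta_hn,q)_V=b(n,q)=0$ for $n\in N_h$ and $q\in P_h$. Hence $\dim Q_h=\dim Y_h$.

Let $v=q+\Theta_hn\in Q_h$ and $s:=\|B^*v\|_{Y_h'}$. From $\|\Theta_hn\|_V^2=b(n,v)\le s\|n\|_Y$ we get $\|\Theta_hn\|_V\le s/\beta$. Then \eqref{eq:P} gives $C_P\|q\|_V\le s+\|B\|s/\beta$. This proves the first inequality in \eqref{eq:dinfsup}. The second follows because the two inf--sup constants of a square system coincide.

The bound by $\dist(\bar p,P_h)$ holds since $P_h\subseteq Q_h$. Finally, $\Theta_h\bar\lambda$ is the orthogonal projection of $\bar p$ onto $V_h$. Thus $\|\bar p-\Theta_hw_h\|_V\le\dist(\bar p,V_h)+\|B\|\|\bar\lambda-w_h\|_Y$, which gives \eqref{eq:lambda}.
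\end{proof}

\subsection{Discrete optimal control problem}

For $u\in U$, Lemma \ref{lem:Q} provides a unique $S_hu\in Y_h$ such that
\begin{equation}\label{eq:state}
\langle R_hu,v\rangle=0\quad\forall v\in Q_h,\qquad\text{where } R_hu:=Du-BS_hu=B(S-S_h)u .
\end{equation}
Applying \eqref{eq:dinfsup} to $S_hu-w_h$, we find
\begin{equation}\label{eq:stab}
\|S_hu-w_h\|_Y+\|R_hu\|_{V'}\lesssim\|Du-Bw_h\|_{V'}\quad\forall w_h\in Y_h .
\end{equation}
In particular,
\begin{equation}\label{eq:qo}
\|S_hu\|_Y\lesssim\|Du\|_{V'},\qquad \|(S-S_h)u\|_Y+\|R_hu\|_{V'}\lesssim\dist(Su,Y_h).
\end{equation}
Let $\varepsilon_h(u)\in V_h$ be defined by $(\varepsilon_h(u),v_h)_V=\langle R_hu,v_h\rangle$ for all $v_h\in V_h$.

\begin{remark}[mixed formulation]
No basis of $N_h$ is needed to compute $y_h=S_hu$. Equation \eqref{eq:state} is equivalent to the existence of $(\varepsilon_h,m_h)\in V_h\times P_h$ with
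\[
(\varepsilon_h,v_h)_V+b(y_h,v_h)=\langle Du,v_h\rangle,\qquad b(w_h,\varepsilon_h+m_h)=0,\qquad(\varepsilon_h,q)_V=0
\]
for all $(v_h,w_h,q)\in V_h\times Y_h\times P_h$. Indeed, the second equation has a solution $m_h$ exactly when $b(\cdot,\varepsilon_h)$ vanishes on $N_h$. For broken test spaces, $\varepsilon_h$ can be eliminated element by element.
\end{remark}

To account for the part of $Du$ that $V_h$ does not detect, we choose a bounded, symmetric, positive semidefinite bilinear form $o$ on $U_h$. We require that $\osc(u):=o(u,u)^{1/2}$ satisfies
\begin{equation}\label{eq:osc}
|\langle Du,v-\Pi v\rangle|\le C_{\osc}\osc(u)\|v\|_V\quad\forall u\in U_h,\ v\in V.
\end{equation}
The \emph{canonical choice} $\osc(u)=\|(1-\Pi)^*Du\|_{V'}$ is always admissible, with $C_{\osc}=1$. The estimator of \cite{CDG14} is
\[
\eta(u)^2:=\|\varepsilon_h(u)\|_V^2+\osc(u)^2 .
\]
Since $\langle R_hu,v\rangle=(\varepsilon_h(u),\Pi v)_V+\langle Du,v-\Pi v\rangle$, it satisfies
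\begin{equation}\label{eq:rel}
\|R_hu\|_{V'}\le C_0\,\eta(u)\quad\forall u\in U_h,\qquad C_0^2:=C_\Pi^2+C_{\osc}^2 .
\end{equation}

Given $\gamma\ge0$, the discrete problem is
\begin{equation}\label{eq:docp}
\min_{u_h\in U_{ad,h}}j_h(u_h),\qquad j_h(u_h):=J(S_hu_h,u_h)+\frac\gamma2\,\eta(u_h)^2 .
\end{equation}
For a solution $\bar u_h$, put $\bar y_h:=S_h\bar u_h$ and $\bar\varepsilon_h:=\varepsilon_h(\bar u_h)$. The discrete adjoint state is the element
\begin{equation}\label{eq:dadj}
\bar p_h\in\gamma\bar\varepsilon_h+Q_h\quad\text{with}\quad b(w_h,\bar p_h)=(O\bar y_h-y_d,Ow_h)_{\cY}\quad\forall w_h\in Y_h .
\end{equation}
It exists and is unique by Lemma \ref{lem:Q}. For $\gamma=0$ and $P_h=\{0\}$, the triple $(\bar y_h,\bar u_h,\bar p_h)$ is that of \cite{FF}.

\begin{theorem}[existence and discrete optimality conditions]\label{thm:exist}
Assume \eqref{eq:infsup}, \eqref{eq:fortin}, and \eqref{eq:P}. Problem \eqref{eq:docp} has a solution, which is unique if $\alpha>0$. Its solutions are the elements $\bar u_h\in U_{ad,h}$ with
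\[
(D^\star\bar p_h+\alpha\bar u_h,u_h-\bar u_h)_U+\gamma\,o(\bar u_h,u_h-\bar u_h)\ge0\quad\forall u_h\in U_{ad,h}.
\]
\end{theorem}
\begin{proof}
The functional $j_h$ is convex and continuous. It is strongly convex if $\alpha>0$, and $U_{ad,h}$ is bounded otherwise. This gives the first assertion. For $\xi\in U_h$, equations \eqref{eq:dadj} and \eqref{eq:state} yield
\[
(O\bar y_h-y_d,OS_h\xi)_{\cY}=\langle D\xi-R_h\xi,\bar p_h\rangle=(D^\star\bar p_h,\xi)_U-\gamma(\varepsilon_h(\xi),\bar\varepsilon_h)_V .
\]
Hence $j_h'(\bar u_h)\xi=(D^\star\bar p_h+\alpha\bar u_h,\xi)_U+\gamma\,o(\bar u_h,\xi)$, and the second assertion follows from convexity.
\end{proof}

\subsection{A priori error estimates}

We begin with an inequality that covers the penalized and the unpenalized scheme. For $u_h\in U_{ad,h}$, let
\[
E(u_h)^2:=\|O(\bar y-S_hu_h)\|_{\cY}^2+\delta(u_h)^2+\gamma\,\eta(u_h)^2 .
\]
For $\alpha+\gamma>0$, define
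\[
\rho_h:=\sup_{u\in U_h,\ \|u\|_U\le1}\|R_hu\|_{V'},\qquad
\theta_h:=\Big(\frac{\alpha}{\rho_h^2}+\frac{\gamma}{C_0^2}\Big)^{-1},
\]
with $\theta_h:=0$ if $\rho_h=0$.

\begin{theorem}[error estimates]\label{thm:basic}
Assume \eqref{eq:infsup}, \eqref{eq:fortin}, \eqref{eq:P}, and \eqref{eq:osc}. Let $\alpha,\gamma\ge0$ with $\alpha+\gamma>0$. Then every solution of \eqref{eq:docp} satisfies
\begin{align}
E(\bar u_h)^2&\le\inf_{u_h\in U_{ad,h}}E(u_h)^2+\theta_h\dist(\bar p,Q_h)^2,\label{eq:basic}\\
\|\bar y-\bar y_h\|_Y&\lesssim\dist(\bar y,Y_h)+\|D(\bar u-\bar u_h)\|_{V'},\label{eq:y}\\
\|\bar p-\bar p_h\|_V&\lesssim\dist(\bar p,Q_h)+(1+\sqrt\gamma)\,E(\bar u_h).\label{eq:p}
\end{align}
\end{theorem}
\begin{proof}
We prove the three estimates in turn. Fix $u_h\in U_{ad,h}$ and $q\in Q_h$.

\emph{Step 1.} (proof of \eqref{eq:basic}). Lemma \ref{lem:expansion} and \eqref{eq:state} show that
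\begin{equation}\label{eq:id}
2j_h(u)-2J(\bar y,\bar u)=E(u)^2-2\langle R_hu,\bar p-q\rangle\quad\forall u\in U_{ad,h}.
\end{equation}
The second derivative of $j_h$ is the quadratic form
\[
\enorm{\xi}^2:=\|OS_h\xi\|_{\cY}^2+\alpha\|\xi\|_U^2+\gamma\,\eta(\xi)^2,\qquad\xi\in U_h .
\]
By \eqref{eq:rel} and the definition of $\rho_h$, it controls the residual:
\begin{equation}\label{eq:key}
\|R_h\xi\|_{V'}^2\le\theta_h\enorm{\xi}^2\quad\forall\xi\in U_h .
\end{equation}
Take $\xi=u_h-\bar u_h$. Since $j_h'(\bar u_h)\xi\ge0$, we have $2j_h(u_h)-2j_h(\bar u_h)\ge\enorm{\xi}^2$. We insert \eqref{eq:id} for both controls and use \eqref{eq:key} and Young's inequality. This gives
\[
E(\bar u_h)^2+\enorm{\xi}^2\le E(u_h)^2-2\langle R_h\xi,\bar p-q\rangle\le E(u_h)^2+\enorm{\xi}^2+\theta_h\|\bar p-q\|_V^2 ,
\]
and \eqref{eq:basic} follows.

\emph{Step 2.} (proof of \eqref{eq:y}). Write $\bar y-\bar y_h=(S-S_h)\bar u+S_h(\bar u-\bar u_h)$ and apply \eqref{eq:qo}.

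\emph{Step 3.} (proof of \eqref{eq:p}). The element $r:=\bar p_h-\gamma\bar\varepsilon_h-q$ belongs to $Q_h$ and satisfies
\[
b(w_h,r)=(O(\bar y_h-\bar y),Ow_h)_{\cY}+b(w_h,\bar p-q-\gamma\bar\varepsilon_h)\quad\forall w_h\in Y_h .
\]
By \eqref{eq:dinfsup} and the triangle inequality,
\[
\|\bar p-\bar p_h\|_V\lesssim\|\bar p-q\|_V+\|O(\bar y-\bar y_h)\|_{\cY}+\gamma\|\bar\varepsilon_h\|_V .
\]
The last two terms are bounded by $E(\bar u_h)$ and $\sqrt\gamma\,E(\bar u_h)$, respectively.
\end{proof}

Inequality \eqref{eq:key} explains the penalty. For $\gamma=0$ the consistency error $\langle R_h\xi,\bar p-q\rangle$ is absorbed by the control cost, at the price of a factor $\alpha^{-1}$. For $\gamma=1$ it is absorbed by the estimator. This leads to our main result.

\begin{theorem}[uniform quasi-optimality]\label{thm:cea}
Assume \eqref{eq:infsup}, \eqref{eq:fortin}, \eqref{eq:P}, and \eqref{eq:osc}. Let $\gamma=1$ and $\alpha\ge0$, with $U_{ad}$ bounded if $\alpha=0$. Then every solution of \eqref{eq:docp} satisfies
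\begin{equation}\label{eq:cea}
\cE(\bar y_h,\bar u_h,\bar p_h)\le C\inf_{(w_h,u_h,q)\in Y_h\times U_{ad,h}\times Q_h}\big(\cE(w_h,u_h,q)+\osc(u_h)\big),
\end{equation}
where $C$ depends only on $C_b$, $C_\Pi$, $C_P$, $C_{\osc}$, $\|B\|$, and $\|O\|$. In particular,
\begin{multline}\label{eq:cea2}
\cE(\bar y_h,\bar u_h,\bar p_h)\lesssim\dist(\bar y,Y_h)+\dist(\bar p,Q_h)\\
+\inf_{u_h\in U_{ad,h}}\big(\delta(u_h)+\|D(\bar u-u_h)\|_{V'}+\osc(u_h)\big).
\end{multline}
For the canonical choice of $\osc$, the term $\osc(u_h)$ can be omitted from both estimates. If in addition $U_h=U$ and $\alpha\le1$, then \eqref{eq:new} holds.
\end{theorem}
\begin{proof}
Fix $(w_h,u_h,q)\in Y_h\times U_{ad,h}\times Q_h$. We use \eqref{eq:rel} and \eqref{eq:p}, and then \eqref{eq:basic} with $\theta_h\le C_0^2$, to obtain
\[
\cE(\bar y_h,\bar u_h,\bar p_h)\lesssim E(\bar u_h)+\|\bar p-q\|_V\lesssim E(u_h)+\|\bar p-q\|_V .
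\]
By \eqref{eq:stab} and $\|\varepsilon_h(u_h)\|_V\le\|R_hu_h\|_{V'}$,
\[
\|O(\bar y-S_hu_h)\|_{\cY}+\|\varepsilon_h(u_h)\|_V\lesssim\|O(\bar y-w_h)\|_{\cY}+\|Du_h-Bw_h\|_{V'} .
\]
These two estimates prove \eqref{eq:cea}; the norm of $D$ has not been used. Estimate \eqref{eq:cea2} follows from $Du_h-Bw_h=D(u_h-\bar u)+B(\bar y-w_h)$.

For the canonical choice, \eqref{eq:fortin} gives $(1-\Pi)^*Bw_h=0$. Therefore
\[
\osc(u_h)\le(1+C_\Pi)\|Du_h-Bw_h\|_{V'}\le(1+C_\Pi)\,\cE(w_h,u_h,q).
\]
If $U_h=U$, we take $u_h=\bar u$ and use \eqref{eq:y} to arrive at \eqref{eq:new}.
\end{proof}

With $P_h=\{0\}$ and the canonical choice of $\osc$, conditions \eqref{eq:P} and \eqref{eq:osc} hold automatically. Theorem \ref{thm:cea} then needs only the hypotheses of \cite[Theorem 4.5]{FF}.

\begin{remark}[the weight $\sqrt\alpha$ is optimal]
Let $0<\alpha\le1$, $U=Y=V=\cY=\mathbb R^2$, $B=O=I$, and $D=\operatorname{diag}(1,\sqrt\alpha)$. Let $U_{ad}$ be the unit ball, $U_h=U$, and $Y_h=V_h=\mathbb R\times\{0\}$. For $y_d=\pm(0,2\sqrt\alpha)$ we have $\bar u=\pm(0,1)$ and $\bar y=-\bar p=\pm(0,\sqrt\alpha)$. The right-hand side of \eqref{eq:new} is thus $2\sqrt\alpha$. Any scheme that accesses $y_d$ only through the numbers $(y_d,Ow_h)_{\cY}$, $w_h\in Y_h$, returns the same control for both signs. Its control error is at least $1$ for one of them.
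\end{remark}

For fixed $\alpha>0$, the variational discretization is known to gain accuracy by duality \cite{Hinze}. The next result shows that the penalty preserves this gain. Let
\[
\kappa_h:=\sup_{u\in U_h,\ \|u\|_U\le1}\eta(u)+\sup_{g\in OY_h,\ \|g\|_{\cY}\le1}\dist(z_g,Q_h).
\]

\begin{proposition}[duality estimate]\label{prop:dual}
In the setting of Theorem \ref{thm:basic}, let $U_h=U$, $\alpha>0$, and $0\le\gamma\le1$. Then
\[
\alpha\|\bar u-\bar u_h\|_U\lesssim\kappa_h\big(\dist(\bar y,Y_h)+\osc(\bar u)+\dist(\bar p,Q_h)\big).
\]
\end{proposition}
\begin{proof}
Let $\xi:=\bar u-\bar u_h$ and $g:=OS_h\xi$, so that $\|g\|_{\cY}\lesssim\|\xi\|_U$. From $j_h'(\bar u_h)\xi\ge0$ we get $\alpha\|\xi\|_U^2\le\enorm{\xi}^2\le j_h'(\bar u)\xi$. Moreover,
\[
(OS_h\bar u-y_d,g)_{\cY}=-\langle R_h\bar u,z_g\rangle+(D^\star\bar p,\xi)_U-\langle R_h\xi,\bar p\rangle ,
\]
and $(D^\star\bar p+\alpha\bar u,\xi)_U\le0$ by \eqref{eq:vi}. With \eqref{eq:state} and \eqref{eq:rel} we conclude that
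\begin{align*}
j_h'(\bar u)\xi&\le C_0\eta(\bar u)\dist(z_g,Q_h)+C_0\eta(\xi)\dist(\bar p,Q_h)+\gamma\,\eta(\bar u)\eta(\xi)\\
&\lesssim\kappa_h\big(\eta(\bar u)+\dist(\bar p,Q_h)\big)\|\xi\|_U .
\end{align*}
Finally, $\eta(\bar u)\lesssim\dist(\bar y,Y_h)+\osc(\bar u)$ by \eqref{eq:qo}.
\end{proof}

\begin{remark}[a posteriori error estimates]
The reliability and efficiency estimates in \cite[Section 4.3]{FF} use the discrete triple only through its residuals, together with the fact that $B$ and $B^*$ are isomorphisms. For $\alpha>0$ they therefore hold for our scheme as well. Their constants depend on $\alpha$, and we do not claim a uniform a posteriori bound. See \cite{GKVW25} for a study of this dependence.
\end{remark}

\section{Examples}\label{sec:examples}

We now construct $P_h$ for two model problems and derive convergence rates. Hidden constants depend only on $\Omega$, the polynomial degrees, and the shape regularity of $\T$.

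\subsection{Poisson problem}\label{sec:poisson}

The state equation is $\Div\boldsymbol\sigma=u$ and $\boldsymbol\sigma+\nabla y_o=0$ in $\Omega$, with $y_o=0$ on $\partial\Omega$. Following \cite[Section 5.1]{FF}, we take $U=\cY=L^2(\Omega)$,
\[
Y=L^2(\Omega)\times L^2(\Omega)^d\times H_0^{1/2}(\partial\T)\times H^{-1/2}(\partial\T),\qquad V=H^1(\T)\times H(\Div,\T).
\]
For $y=(y_o,\boldsymbol\sigma,\hat y,\hat\sigma)$ and $v=(\mathsf v,\mathbf v)$, set $Oy=y_o$, $\langle Du,v\rangle=(u,\mathsf v)$, and
\begin{equation}\label{eq:bP}
b(y,v)=(\boldsymbol\sigma,\mathbf v-\nabla\mathsf v)-(y_o,\Div\mathbf v)+\langle\hat y,\mathbf v\rangle+\langle\hat\sigma,\mathsf v\rangle .
\end{equation}
Condition \eqref{eq:infsup} holds with a mesh-independent constant \cite{DGPoisson,CDG16}. The adjoint solution $z_g=(z_o,\mathbf z)$ satisfies $z_o\in H_0^1(\Omega)$, $\mathbf z=\nabla z_o$, and $-\Div\mathbf z=g$. We write $\bar p=(\bar p_o,\bar{\mathbf p})$, so that $D^\star\bar p=\bar p_o$.

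\subsubsection{Discrete approximation}

For $k\ge0$, $k_1\ge k+d+1$, and $k_2\ge k+2$, we use the spaces of \cite{FF},
\[
Y_h=\cP^k(\T)\times\cP^k(\T)^d\times\cP^{k+1}_{c,0}(\partial\T)\times\cP^k(\partial\T),\qquad V_h=\cP^{k_1}(\T)\times\cP^{k_2}(\T)^d .
\]
There is a Fortin operator $\Pi v=(\Pi^\nabla\mathsf v,\Pi^{\mathrm{div}}\mathbf v)$ that also satisfies $\pi_k\Pi^\nabla\mathsf v=\pi_k\mathsf v$; see \cite{FH,GQ} and \cite[Section 5.1.1]{FF}. Hence
\[
\langle Du,v-\Pi v\rangle=\big((1-\pi_k)u,(1-\pi_0)(\mathsf v-\Pi^\nabla\mathsf v)\big)\quad\forall u\in U .
\]
By the Poincar\'e inequality, \eqref{eq:osc} holds on all of $U$ with
\[
\osc(u):=\|h_\T(1-\pi_k)u\| .
\]
We use this choice from now on, with $U_h=\cP^k(\T)$ or $U_h=U$. In the first case the oscillation vanishes on $U_h$, and the penalty is just $\frac\gamma2\|\varepsilon_h(u_h)\|_V^2$. Define
\[
P_h^c:=\cP^{k+1}_{\mathrm{grad}}(\T)\times\cP^k_{\mathrm{div}}(\T)\subseteq V_h .
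\]

\begin{lemma}[conforming test functions]\label{lem:Pc}
The space $P_h^c$ satisfies \eqref{eq:P} with a constant that depends only on $\Omega$, $k$, and the shape regularity.
\end{lemma}
\begin{proof}
Let $q=(\mathsf q,\mathbf q)\in P_h^c$ and $\mathbf G:=\mathbf q-\nabla\mathsf q$. The trace terms in \eqref{eq:bP} vanish because $q$ is conforming. Since $\Div\mathbf q\in\cP^k(\T)$, we have
\[
\|B^*q\|_{Y'}^2=\|\mathbf G\|^2+\|\Div\mathbf q\|^2,\qquad\|B^*q\|_{Y_h'}^2=\|\pi_k\mathbf G\|^2+\|\Div\mathbf q\|^2 .
\]
On $T\in\T$ with barycenter $x_T$, write $\mathbf q=\mathbf q_0+(x-x_T)s$. Here $\mathbf q_0$ has degree at most $k$, and $s$ is homogeneous of degree $k$ in $x-x_T$. The homogeneous part of degree $k$ of $\Div\mathbf q$ is $(d+k)s$. Scaling thus gives $\|s\|_{L^2(T)}\lesssim\|\Div\mathbf q\|_{L^2(T)}$. As $\nabla\mathsf q\in\cP^k(\T)^d$, it follows that
\[
\|(1-\pi_k)\mathbf G\|\le\|(1-\pi_k)\mathbf q\|\lesssim h\|\Div\mathbf q\| .
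\]
Therefore $C_b\|q\|_V\le\|B^*q\|_{Y'}\lesssim\|B^*q\|_{Y_h'}$.
\end{proof}

\subsubsection{A priori error estimates}

Let $0\le j\le k$, and let $y_o$ and $\boldsymbol\sigma$ be the field components of $Su$. Scott--Zhang and Raviart--Thomas interpolation give
\begin{align}
\dist(Su,Y_h)+\osc(u)&\lesssim h^{j+1}\big(\|y_o\|_{j+2}+\|\boldsymbol\sigma\|_{j+1}\big),\label{eq:appY}\\
\dist(z_g,P_h^c)&\lesssim h^{j+1}\big(\|z_o\|_{j+2}+\|\mathbf z\|_{j+1}\big)+\|(1-\pi_k)g\| .\label{eq:appP}
\end{align}
The flux trace in \eqref{eq:appY} is treated as in \cite{Fuehrer}. The Raviart--Thomas interpolation error $\boldsymbol\tau$ has $\pi_0\Div\boldsymbol\tau=0$, so its trace has norm $\lesssim\|\boldsymbol\tau\|+\|h_\T\Div\boldsymbol\tau\|$. If $\Omega$ is convex, then by \cite{Grisvard}
\begin{equation}\label{eq:reg}
\|y_o\|_2+\|\boldsymbol\sigma\|_1\lesssim\|u\|,\qquad\|z_o\|_2+\|\mathbf z\|_1\lesssim\|g\| .
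\end{equation}

\begin{corollary}[estimates without the multiplier]\label{cor:high}
Let $\gamma=1$ and $P_h=P_h^c$. Then \eqref{eq:cea} and \eqref{eq:cea2} hold with $P_h^c$ in place of $Q_h$. Suppose further that $U_h=U$ and that
\[
\mathcal N:=\|\bar y_o\|_{k+2}+\|\bar{\boldsymbol\sigma}\|_{k+1}+\|\bar p_o\|_{k+2}+\|\bar{\mathbf p}\|_{k+1}+\|y_d\|_{H^{k+1}(\T)}
\]
is finite. Then $\cE(\bar y_h,\bar u_h,\bar p_h)\lesssim h^{k+1}\mathcal N$. If, in addition, $\Omega$ is convex, then $\alpha\|\bar u-\bar u_h\|\lesssim h^{k+2}\mathcal N$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{thm:cea}, Lemma \ref{lem:Pc}, and $P_h^c\subseteq Q_h$. For the second, take $u_h=\bar u$ in \eqref{eq:cea2} and $j=k$ in \eqref{eq:appY} and \eqref{eq:appP}. If $\Omega$ is convex, the case $j=0$, together with \eqref{eq:qo}, \eqref{eq:reg}, and $OY_h=\cP^k(\T)$, gives $\kappa_h\lesssim h$. Proposition \ref{prop:dual} then yields the last claim.
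\end{proof}

The norms in $\mathcal N$ may depend on $\alpha$. For the box constraints
\begin{equation}\label{eq:box}
U_{ad}=\{u\in L^2(\Omega):\mathtt a\le u\le\mathtt b\},\qquad M:=\max\{|\mathtt a|,|\mathtt b|\},
\end{equation}
with real numbers $\mathtt a<\mathtt b$, we can give a first order bound in terms of the data alone. The control term is handled by a finite difference version of a familiar argument, in which $-\Delta z$ is tested with a bounded monotone function of $z$.

\begin{lemma}[approximation of the control]\label{lem:control}
Assume \eqref{eq:box}, $\alpha\ge0$, and $\bar p_o\in H^2(\Omega)$. Then $\pi_0\bar u\in U_{ad,h}$ and
\[
\delta(\pi_0\bar u)^2\lesssim h^2M\|\bar p_o\|_2,\qquad\|D(\bar u-\pi_0\bar u)\|_{V'}\lesssim hM .
\]
\end{lemma}
\begin{proof}
Admissibility is clear, and the second bound follows from the Poincar\'e inequality. Extend $z:=-\bar p_o$ to $\mathbb R^d$ so that $\|z\|_{W^{2,1}(\mathbb R^d)}\lesssim\|\bar p_o\|_2$. By \eqref{eq:vi}, the value $\bar u(x)$ maximizes $t\mapsto tz(x)-\frac\alpha2t^2$ on $[\mathtt a,\mathtt b]$ for almost every $x\in\Omega$. Outside $\Omega$, let $\bar u(x)$ be the smallest maximizer. Then
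\[
K(x,x'):=(\bar u(x)-\bar u(x'))(z(x)-z(x'))\ge0\quad\text{a.e. in }\mathbb R^d\times\mathbb R^d .
\]
The definition of $\delta$ gives
\[
\delta(\pi_0\bar u)^2=2(z,\bar u-\pi_0\bar u)-\alpha\|\bar u-\pi_0\bar u\|^2\le\sum_{T\in\T}\frac1{|T|}\int_T\int_TK(x,x')\,dx\,dx' .
\]
For $x,x'\in T$, shape regularity implies $|x-x'|^d\lesssim|T|$. Hence
\[
\delta(\pi_0\bar u)^2\lesssim\int_{|s|\le h}|s|^{-d}\int_{\mathbb R^d}K(x+s,x)\,dx\,ds .
\]
After a shift of the variable, the inner integral equals
\[
-\int_{\mathbb R^d}\bar u(x)\big(z(x+s)-2z(x)+z(x-s)\big)\,dx\lesssim M|s|^2\|z\|_{W^{2,1}(\mathbb R^d)} .
\]
Integrating in $s$ proves the first bound.
\end{proof}

\begin{corollary}[first order estimates]\label{cor:low}
Let $\Omega$ be convex and $U_h=\cP^k(\T)$, and assume \eqref{eq:box}.
\begin{enumerate}
\item[\rm(i)] If $\gamma=1$, $P_h=P_h^c$, and $y_d\in H^1(\T)$, then, for all $\alpha\ge0$,
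\[
\sqrt\alpha\|\bar u-\bar u_h\|+\|\bar y_o-\bar y_{o,h}\|+\|\bar p-\bar p_h\|_V\lesssim h\big(M+\|y_d\|_{H^1(\T)}\big).
\]
\item[\rm(ii)] If $0\le\gamma\le1$, $P_h$ is $\{0\}$ or $P_h^c$, and $y_d\in L^2(\Omega)$, then, for $0<\alpha\le1$,
\[
\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|_Y\lesssim\alpha^{-1}h\big(M+\|y_d\|\big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Put $L:=M+\|y_d\|$ and $u_h:=\pi_0\bar u$. By \eqref{eq:reg}, we have $\|\bar y_o\|_2+\|\bar{\boldsymbol\sigma}\|_1+\|\bar p_o\|_2+\|\bar{\mathbf p}\|_1\lesssim L$. Part (i) follows from \eqref{eq:cea2}, Lemma \ref{lem:control}, and \eqref{eq:appY}--\eqref{eq:appP} with $j=0$.

For (ii), estimates \eqref{eq:qo}, \eqref{eq:appY}, and \eqref{eq:reg} give $\rho_h\lesssim h$, so $\theta_h\lesssim h^2/\alpha$. We also have
\[
E(u_h)\lesssim\|D(\bar u-u_h)\|_{V'}+\|R_hu_h\|_{V'}+\delta(u_h)\lesssim hL
\]
and $\dist(\bar p,Q_h)\le\|\bar p\|_V\lesssim L$. Now \eqref{eq:basic} yields $\alpha\|\bar u-\bar u_h\|^2\lesssim h^2L^2/\alpha$, and \eqref{eq:y} bounds the state error.
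\end{proof}

Part (ii) includes the scheme of \cite{FF}, for which this rate was derived there assuming $y_d\in H^1(\T)$.

\subsection{Stokes problem}

For the symmetric stress formulation of \cite[Section 5.2]{FF}, Theorem \ref{thm:cea} applies with $P_h=\{0\}$. To remove the multiplier as well, we use the pseudostress formulation
\[
\Div\boldsymbol\sigma=u,\quad\dev\boldsymbol\sigma+\nabla y_o=0\ \text{ in }\Omega,\qquad y_o=0\ \text{ on }\partial\Omega,\qquad\int_\Omega\Tr\boldsymbol\sigma=0;
\]
see \cite{CP} for a DPG method based on it. Here $\dev\boldsymbol\sigma=\boldsymbol\sigma-d^{-1}(\Tr\boldsymbol\sigma)\mathbf I$, and differential operators act row by row. Let $L^2_*$ be the space of $L^2$ matrix fields whose trace has mean zero. We take $d$ copies of each space in section \ref{sec:poisson} and restrict the matrix fields $\boldsymbol\sigma$, $\mathbf v$, and $\mathbf q$ to $L^2_*$. The operators $O$ and $D$ are unchanged, and
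\[
b(y,v)=(\boldsymbol\sigma,\dev\mathbf v-\nabla\mathsf v)-(y_o,\Div\mathbf v)+\langle\hat y,\mathbf v\rangle+\langle\hat\sigma,\mathsf v\rangle .
\]

To check \eqref{eq:infsup}, consider the map
\[
(\mathsf v,\mathbf v)\mapsto(g,\mathbf G):=(-\Div\mathbf v,\dev\mathbf v-\nabla\mathsf v).
\]
It is an isomorphism from the conforming subspace of $V$ onto $L^2(\Omega)^d\times L^2_*$. Indeed, its inverse is given by $\mathbf v=\nabla\mathsf v+\mathbf G+r\mathbf I$, where $\mathsf v\in H_0^1(\Omega)^d$ and the mean-free pressure $r$ solve the Stokes system
\[
-\Delta\mathsf v-\nabla r=g+\Div\mathbf G,\qquad\Div\mathsf v=-\Tr\mathbf G .
\]
Restricting $\mathbf v$ to $L^2_*$ does not change the dual norm of $\hat y$, since $\langle\hat y,\mathbf I\rangle=0$. So the unbroken form is well posed, the trace form satisfies an inf--sup condition, and the test functions annihilated by all traces are the conforming ones. By \cite[Theorem 3.3]{CDG16}, these three facts imply \eqref{eq:infsup}.

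\subsubsection{Discrete approximation}

Taking $w_h=(0,\boldsymbol\sigma_h,0,0)$ and $v=(0,\mathbf v)$ in the Fortin identity of the Poisson problem shows that $\pi_k\Pi^{\mathrm{div}}=\pi_k$. Thus $\Pi$, applied row by row, preserves $L^2_*$. The present form $b$ differs from $d$ copies of \eqref{eq:bP} by $-d^{-1}(\Tr\boldsymbol\sigma,\Tr\mathbf v)$. Hence \eqref{eq:fortin} holds, and \eqref{eq:osc} is unchanged. The proof of Lemma \ref{lem:Pc} applies with $\mathbf G:=\dev\mathbf q-\nabla\mathsf q$, because $\mathbf G$ and $\pi_k\mathbf G$ belong to $L^2_*$.

\subsubsection{A priori error estimates}

Estimates \eqref{eq:appY} and \eqref{eq:appP} remain valid. In the second one, we subtract a constant multiple of $\mathbf I$ from the interpolant to return to $L^2_*$, which does not increase the error. On convex polytopes, \eqref{eq:reg} is the $H^2\times H^1$ regularity of the Stokes problem \cite{KO,Dauge}. Lemma \ref{lem:control} applies to each component of the control. Consequently, Corollaries \ref{cor:high} and \ref{cor:low} hold for the Stokes problem, the latter with componentwise box constraints.

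\section{Counterexamples}\label{sec:counter}

We show that the two defects of \eqref{eq:old} belong to the scheme and not only to its analysis. Both examples use the setting of section \ref{sec:poisson} with $d=2$. In both, $\bar u=0$, $\bar y=0$, and $\bar p=(\psi,\nabla\psi)$ for a smooth $\psi\in H_0^1(\Omega)$. With $f:=\psi-\Delta\psi$, the multiplier is
\begin{equation}\label{eq:mult}
\bar\lambda=\lambda_1+Sf,\qquad\lambda_1:=(f,0,\mathrm{tr}^{\mathrm{grad}}\psi,\mathrm{tr}^{\mathrm{div}}\nabla\psi).
\end{equation}
Indeed, \eqref{eq:bP} gives
\[
b(\lambda_1,v)=(\Delta\psi,\Div\mathbf v)+(\nabla\psi,\mathbf v)+(\nabla\psi,\nabla\mathsf v)+(\Delta\psi,\mathsf v),
\]
and adding $(f,\mathsf v)$ produces $(\bar p,v)_V$. Since $\psi$ is smooth, $\dist(\lambda_1,Y_h)+\osc(f)\le Ch^{k+1}$. In this section, the positive constants $c$ and $C$ may depend on $\psi$, but not on $h$ or $\alpha$.

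\subsection{Problem in a convex domain: the role of the penalty}

Let $\Omega=(0,1)^2$ and $\phi(x)=\sin(\pi x_1)\sin(\pi x_2)$, so that $\|\phi\|=\frac12$. We take $y_d=\phi$, $U_{ad}=\{u\in U:(u,\phi)=0\}$, $U_h=U$, and $\alpha>0$. By \eqref{eq:vi}, the optimal control is $\bar u=0$, with $\psi=-\phi/(2\pi^2)$.

\begin{proposition}[no uniform estimate for $\gamma=0$]
Let $P_h$ be $\{0\}$ or $P_h^c$. In this example, the infimum in \eqref{eq:cea} is at most $Ch^{k+1}$. Thus $\gamma=1$ gives $\|\bar y_o-\bar y_{o,h}\|\le Ch^{k+1}$ for all $\alpha>0$. If $\gamma=0$, then for every mesh there is $\alpha_h>0$ such that
\[
\|\bar y_o-\bar y_{o,h}\|\ge\tfrac12-Ch^{k+1}\quad\text{for }0<\alpha\le\alpha_h .
\]
\end{proposition}
\begin{proof}
Here $f$ is a multiple of $\phi$, so $Sf$ is smooth. By \eqref{eq:lambda}, \eqref{eq:appY}, \eqref{eq:appP}, and \eqref{eq:mult}, we have $\dist(\bar p,Q_h)\le Ch^{k+1}$ for both choices of $P_h$. Taking $w_h=0$ and $u_h=0$ in \eqref{eq:cea} proves the first two claims.

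Let $\gamma=0$. The function $\zeta:=(1-\pi_{k_1})\phi$ is nonzero, and $(\zeta,\phi)=\|\zeta\|^2$. Since $D\zeta$ vanishes on $V_h$, we have $S_h\zeta=0$. Therefore
\[
u^\circ:=2\pi^2\big(\phi-\|\phi\|^2\|\zeta\|^{-2}\zeta\big)
\]
is admissible, and $S_hu^\circ=S_h(2\pi^2\phi)$. As $OS(2\pi^2\phi)=\phi$, estimates \eqref{eq:qo} and \eqref{eq:appY} give $\|OS_hu^\circ-\phi\|\le Ch^{k+1}$. The inequality $j_h(\bar u_h)\le j_h(u^\circ)$ now implies
\[
\|\bar y_{o,h}-\phi\|^2\le Ch^{2k+2}+\alpha\|u^\circ\|^2 .
\]
Since $\bar y_o=0$, the last claim follows with $\alpha_h:=h^{2k+2}/\|u^\circ\|^2$.
\end{proof}

Bounding the admissible set does not restore \eqref{eq:cea} for $\gamma=0$. If we intersect $U_{ad}$ with the unit ball and divide $y_d$ by $\|u^\circ\|$, the same proof applies. The lower bound and the bound for the infimum are then scaled by the same factor.

\subsection{Problem in a non-convex domain: the role of the test space}

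Let $\Omega=(-1,1)^2\setminus[-1,0]^2$, and let $\psi\in C_c^\infty(\Omega)$ be nonnegative and not identically zero. We take $y_d=\Delta\psi$, the constraints \eqref{eq:box} with $\mathtt a=0$, $U_h=\cP^k(\T)$, and $\alpha>0$. By \eqref{eq:vi}, we have $\bar u=0$ and $\bar p=(\psi,\nabla\psi)$. The mechanism behind the following loss of accuracy was identified in \cite{DGK,Keith}.

\begin{proposition}[reduced rate for the optimal test space]
Let the meshes be quasi-uniform and $k\ge0$. In this example, the scheme with $\gamma=0$ and $P_h=\{0\}$ satisfies $\|\bar p-\bar p_h\|_V\ge ch^{2/3}$ for small $h$. The scheme with $\gamma=1$ and $P_h=P_h^c$ satisfies $\cE(\bar y_h,\bar u_h,\bar p_h)\le Ch^{k+1}$.
\end{proposition}
\begin{proof}
The upper bound follows from \eqref{eq:cea} with $w_h=0$ and $u_h=0$, and from \eqref{eq:appP}.

For the lower bound, write $\bar p_h=\Theta_hw_h$ with $w_h\in Y_h$. By \eqref{eq:fortin} and \eqref{eq:mult}, every $v\in V$ satisfies
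\[
b(\bar\lambda-w_h,v)=(\bar p-\bar p_h,\Pi v)_V+b(\lambda_1,v-\Pi v)+\langle Df,v-\Pi v\rangle .
\]
The last two terms are bounded by a multiple of $(\dist(\lambda_1,Y_h)+\osc(f))\|v\|_V$. Hence, by \eqref{eq:infsup},
\begin{equation}\label{eq:lower}
\|\bar\lambda-w_h\|_Y\le C\big(\|\bar p-\bar p_h\|_V+h^{k+1}\big).
\end{equation}

The second component of $\bar\lambda$ is $-\nabla(\psi+e)$, where $e\in H_0^1(\Omega)$ solves $-\Delta e=\psi$. Near the reentrant corner, $\psi$ vanishes and $e$ is harmonic. In polar coordinates with $0<\vartheta<3\pi/2$, separation of variables gives
\[
e=c_1e_s+e_r,\qquad e_s:=r^{2/3}\sin(2\vartheta/3),\qquad|\nabla e_r|\le Cr^{1/3}.
\]
For small $r$, the coefficient $c_1$ is a positive multiple of $\int_0^{3\pi/2}e(r,\vartheta)\sin(2\vartheta/3)\,d\vartheta$. The strong maximum principle gives $e>0$, so $c_1>0$.

Let $T$ be an element with a vertex at the corner. The field $\nabla e_s$ is homogeneous of degree $-1/3$ and is not a polynomial on any open set. After scaling to unit diameter, the possible triangles $T$ lie in a compact family. Therefore $\|(1-\pi_k)\nabla e_s\|_{L^2(T)}\ge ch^{2/3}$. Since $\|\nabla e_r\|_{L^2(T)}\le Ch^{4/3}$, we obtain $\|\bar\lambda-w_h\|_Y\ge ch^{2/3}$ for small $h$. Together with \eqref{eq:lower}, this proves the lower bound.
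\end{proof}

\end{document}
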